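# The Tensor Order of Complete $\mathrm{E}(n)$-Equivariant Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in every dimension, how the tensor order of an $\mathrm{E}(n)$-equivariant message-passing network must grow if the network is to separate all non-congruent clouds of at most $N$ points. For pairwise messages, an order independent of $N$ suffices if and only if $n\le 5$, and for every $n\ge 6$ the least sufficient order is $\Theta(\sqrt N)$. For messages that couple $\nu$ points at once, the same dichotomy holds, with the threshold between $n=2\nu+1$ and $n=2\nu+2$. The upper bounds need no genericity assumption and are attained by polynomial networks whose depth depends only on $n$. The lower bound holds for every depth and width.

## 1 Introduction

An equivariant network is usually designed by fixing the representations in which its features live and then adding channels and layers (Thomas et al., 2018; Satorras et al., 2021; Batatia et al., 2022; Ruhe et al., 2023). Melnyk et al. (2026) derived hypersphere neurons whose outputs carry an $(n+2)$-dimensional representation of the full Euclidean group $\mathrm{E}(n)$, and left their use in larger systems open. This raises a question about the whole design principle: *can any fixed choice of representations give networks that distinguish all point clouds in $\mathbb R^n$, and if not, how fast must the representations grow?*

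Distances alone suffice in the plane (Delle Rose et al., 2023), but not in $\mathbb R^3$ (Pozdnyakov & Ceriotti, 2022). The closest work to ours is that of Dym et al. (2026), who construct a complete message-passing architecture in three dimensions; we claim no novelty for $n\le3$. Other guarantees assume generic clouds (Sverdlov & Dym, 2025), keep states on tuples of points (Delle Rose et al., 2023; Hordan et al., 2024; Nigam et al., 2024), or let the tensor order grow (Dym & Maron, 2021; see Hordan et al., 2026, for degree bounds). An order linear in the number of points always suffices, since moments of that order determine the cloud. To our knowledge, the correct growth rate was not known for any $n\ge4$.

Our main result is Theorem 1 in Section 3. Its content is as follows:

- We prove that $\nu$-body messages of bounded order separate all clouds when $n\le2\nu+1$. This includes pairwise messages in $\mathbb R^4$ and $\mathbb R^5$ (Sections 3.2 and 3.3).
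- We prove that pairwise messages of order $O(\sqrt N)$ separate all clouds of at most $N$ points in every fixed dimension (Section 3.4).
- We construct clouds showing that both statements are sharp: for $n\ge2\nu+2$, order $\Omega(\sqrt N)$ is necessary (Section 3.5).

Section 3.6 draws the consequences for hypersphere neurons, and Section 4 works through a small example.

## 2 Background

This section fixes the class of networks and states the classical facts that we use.

### 2.1 Point Clouds and Tensor Order

A *cloud* is a non-empty finite list $X=((x_i,\alpha_i))_i$ of points $x_i\in\mathbb R^n$ with labels $\alpha_i\in\mathbb R$. Points may coincide. Two clouds are *congruent* if they differ by an element of $\mathrm{E}(n)=\mathbb R^n\rtimes\mathrm O(n)$ and a reordering.

A representation of $\mathrm O(n)$ has *order at most $L$* if it embeds in a finite direct sum of tensor powers $(\mathbb R^n)^{\otimes k}$ with $k\le L$. Scalars have order $0$, vectors have order $1$, and spherical harmonics of degree $L$ have order $L$. Every continuous finite-dimensional representation has finite order.

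### 2.2 Equivariant Message Passing

**Definition.** Let $\nu\ge2$. A *$\nu$-body network* of depth $D$ starts from $h_i^0=\alpha_i$ and computes

$$
\begin{aligned}
s_i^\ell&=\sum_{j_2,\dots,j_\nu}M_\ell\big(h_i^\ell,h_{j_2}^\ell,\dots,h_{j_\nu}^\ell;\;x_{j_2}-x_i,\dots,x_{j_\nu}-x_i\big),\\
h_i^{\ell+1}&=U_\ell(h_i^\ell,s_i^\ell),\qquad F(X)=\sum_i\psi(h_i^D).
\end{aligned}\tag{1}
$$

The indices run over all nodes, with repetitions. The maps $M_\ell$ and $U_\ell$ are continuous $\mathrm O(n)$-equivariant maps between finite-dimensional representations, and $\psi$ is continuous and invariant. The *order* of the network is the largest order of the spaces in which the messages $M_\ell$ take values. States and intermediate computations are unrestricted. In our constructions a state is simply the label together with the sums received, so it obeys the same bound as the messages.

Tensor field networks (Thomas et al., 2018) and EGNN (Satorras et al., 2021) have this form with $\nu=2$. So does attention, whose numerator and normaliser are two such sums. Larger $\nu$ models many-body messages, as in MACE (Batatia et al., 2022).

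**Completeness.** A network is *$N$-complete* if $F(X)\ne F(X')$ for all non-congruent clouds with at most $N$ points. We study

$$
L_\nu(n,N)=\text{the least order of an $N$-complete $\nu$-body network in }\mathbb R^n .
$$

By the Stone–Weierstrass theorem, an $N$-complete network followed by a multilayer perceptron approximates every continuous invariant function of such clouds on compact sets. Conversely, a pair that no network in a class separates rules out universality of that class.

### 2.3 Finite Groups, Tori and Lattices

**Jordan's theorem.** There is a constant $J(n)$ such that every finite subgroup of $\mathrm O(n)$ has an abelian subgroup of index at most $J(n)$ (Curtis & Reiner, 1962, §36).

**Characters.** For $t\in T=\mathrm U(1)^r$ and $\lambda\in\mathbb Z^r$, write $t^\lambda=\prod_a t_a^{\lambda_a}$ and $|\lambda|=\sum_a|\lambda_a|$. The characters that are trivial on a finite subgroup $A\le T$ form a sublattice of index $|A|$. If $H$ is the common kernel of a subgroup $\Lambda\le\mathbb Z^r$ and $H^0$ is its identity component, then the character group of $H/H^0$ is $(\mathbb Z^r\cap\mathbb R\Lambda)/\Lambda$.

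**Minkowski's theorem.** A sublattice of $\mathbb Z^2$ of index at most $N$ contains some $\lambda\neq0$ with $|\lambda|\le\sqrt{2N}$.

**Helly property** (Domokos & Szabó, 2011). Consider a family of cosets in a finite abelian group generated by $k$ elements. If any $k+1$ or fewer of the cosets have a common point, then all of them do. We recall the short proof in Appendix A.3.

## 3 Theoretical Results

We first state the theorem and then the steps that establish it. Appendix A proves every step, in the same sequence.

**Theorem 1.** *For every $n$ there is a constant $C_n$ such that the following holds for all $\nu\ge2$ and $N\ge1$.*

*(a) If $n\le2\nu+1$, then $L_\nu(n,N)\le C_n$.*

*(b) If $n\ge2\nu+2$, then*

$$
\left\lfloor\sqrt{\frac{N}{2\nu+2}}\right\rfloor\;\le\;L_\nu(n,N)\;\le\;n\sqrt{\frac N8}+C_n .
$$

*The upper bounds are attained by networks with polynomial maps and depth $O(n^2)$. For fixed $n$, their messages have dimension $O(N)$ in case (a) and polynomial in $N$ in case (b). The lower bound holds already for clouds of distinct unlabelled points.*

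### 3.1 Protocols

For the upper bounds, it is enough to treat finitely many congruence classes at a time. Fix such a family. Its centred clouds form finitely many $\mathrm O(n)$-orbits.

In a *protocol*, each node is initially given its label, its centred position and the number of points. In each round, every tuple $(i,j_2,\dots,j_\nu)$ evaluates an arbitrary equivariant function of the data of its members, with values in a representation, and node $i$ receives the sum. The order of the protocol is the largest order of these representations. A node or a tuple *knows* a quantity if, within the family, its data determine that quantity. All quantities considered are equivariant. A $2$-body protocol can also be run as a $\nu$-body protocol.

**Lemma 2.** *Let $L\ge1$, and let $w$ be the sum of the dimensions of the irreps of order at most $L$. Suppose that for every finite family of classes of clouds with at most $N$ points, there is a $\nu$-body protocol of order at most $L$ with at most $D$ rounds after which every node knows the class. Then there is an $N$-complete polynomial $\nu$-body network of order at most $L$ and depth $D+1$, with messages of dimension $O(nNw^2)$.*

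Our protocols are built from three operations.

**Lemma 3.**

1. (Invariants.) *Suppose the tuples know an invariant. After one round of order $0$, node $i$ knows the multiset of its values on the tuples starting at $i$. After two such rounds, every node knows the multiset of its values on all tuples.*
2. (Small sets.) *Suppose each pair $(i,j)$ knows a finite subset $S_{ij}$ of a representation of order at most $2$, and $\bigcup_jS_{ij}$ always has at most $K$ elements. After one round of order at most $4K$, node $i$ knows this union.*
3. (Tags.) *Suppose node $i$ knows a finite set $\Omega_i$ and linearly independent tensors $\tau(\omega)$, $\omega\in\Omega_i$, of order at most $k$, called tags. Suppose the tuples starting at $i$ know a message $f(\omega)$ of order at most $L$ for each $\omega\in\Omega_i$. After one round of order at most $k+L$, node $i$ knows the sum of these messages separately for each $\omega$. A set of at most $K$ elements in a representation of order at most $2$ has tags of order at most $2K$.*

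**Branching.** Suppose all nodes know the same non-empty set $\Omega$, with tags of order at most $k$. By using Lemma 3(3) in every round, they can run one copy of a protocol for each $\omega\in\Omega$, in which $\omega$ is known to all nodes. This raises the order by at most $k$. The pairs $(X,\omega)$ again form finitely many orbits, so Lemma 3 applies inside a branch and branching can be nested. The idea is related to frame averaging (Puny et al., 2022). Here the tags keep the copies apart inside a single sum.

### 3.2 Reduction from $\mathrm O(n)$ to a Torus

Messages of bounded order can remove all the non-abelian freedom in the choice of coordinates, whatever the cloud.

**Lemma 4.** *Suppose all nodes know a subspace $V$ with $\dim V\ge3$ that is spanned by the projections of the points to $V$. After $O(n)$ rounds of a $2$-body protocol, they all know the same non-empty set of proper non-zero subspaces of $V$. The order of the protocol and the size of the set are bounded in terms of $n$ alone.*

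The proof combines Jordan's theorem with a closest-pair argument. Closest pairs and reduction to invariant planes are familiar from congruence-testing algorithms (Brass & Knauer, 2002; Kim & Rote, 2016). In our setting they have to be carried out by sums of equivariant tensors.

Repeating Lemma 4 and branching splits the span of the cloud into oriented planes and lines. Only the rotations of the planes remain undetermined, which leads to the following problem.

**Torus protocols.** Let $T=\mathrm U(1)^r$ act coordinatewise on $\mathbb C^r$. The input is a labelled cloud $Y=(y_i)_i$ of at most $N$ points in $\mathbb C^r$, taken from finitely many $T$-orbits, in which every coordinate is non-zero at some point. Each node is given its point, its label and the number of points. A *torus protocol of degree at most $d$* is defined as before, except that each component of a message is a complex number satisfying

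$$
f(tY)=t^\lambda f(Y)\quad\text{for a weight }\lambda\in\mathbb Z^r\text{ with }|\lambda|\le d. \tag{2}
$$

It *succeeds* if every node finally knows the $T$-orbit of $Y$, up to reordering. Lemma 3(1), the use of tags and branching carry over, with degree in place of order.

**Proposition 5.** *There is a constant $C_n\ge1$ with the following property. Suppose that for all $r\le n/2$ and all such input families, there is a successful $\nu$-body torus protocol of degree at most $d$ with $O(1)$ rounds. Then the hypothesis of Lemma 2 holds with $L\le d+C_n$ and $D=O(n^2)$.*

### 3.3 Bounded Order

The *support* of a point of $\mathbb C^r$ is the set of its non-zero coordinates. For $S\subseteq\{1,\dots,r\}$, let $Y_S$ be the multiset obtained by adding each point's support to its label and then deleting the coordinates outside $S$.

A node with support $S$ can use its own coordinates as reference directions, and so it learns $Y_S$ from invariant messages. It remains to glue these partial views. The Helly property does this when there are at most $\nu$ planes.

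**Proposition 6.** *If $r\le\nu$, there is a successful $\nu$-body torus protocol of degree $0$ with $O(1)$ rounds.*

### 3.4 Order $\sqrt N$

If some point is non-zero in both coordinates $a$ and $b$, then $Y_{\{a,b\}}$ has at most $N$ symmetries in $\mathrm U(1)^2$. Minkowski's theorem then provides a phase of weight $O(\sqrt N)$ that can be sent to all nodes. Fixing all these phases leaves, up to a finite ambiguity, a product of circles of which each point feels at most one. On a circle, pairwise comparisons suffice for gluing.

**Proposition 7.** *For every $r$, there is a successful $2$-body torus protocol of degree at most $\max(1,r/2)\sqrt{2N}$ with $O(1)$ rounds.*

### 3.5 Completing to a Sharp Threshold

Tensors of order less than $m$ cannot record the orientation of a regular $m$-gon, as observed by Joshi et al. (2023); see also Cen et al. (2024). This alone does not prevent separation, as Theorem 1(a) shows. To obtain inseparable clouds, we combine it with a parity twist in the spirit of Cai et al. (1992).

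Let $q=\nu+1$ and $m\ge1$. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb C^q\subseteq\mathbb R^n$, with indices read cyclically. For $a\in\{1,\dots,q\}$, $\epsilon=\pm1$ and $\sigma\in\{\pm1\}^q$, define

$$
A_a^{\epsilon}=\big\{a\,(z e_a+z'e_{a+1}):\ z^{2m}=z'^{\,2m}=1,\ (z/z')^m=\epsilon\big\},\qquad X^\sigma=\bigcup_{a=1}^qA_a^{\sigma_a}. \tag{3}
$$

All labels are zero, and $X^\sigma$ has $(2\nu+2)m^2$ points.

**Proposition 8.** *Let $n\ge2\nu+2$. Every $\nu$-body network of order less than $m$ takes the same value on all the clouds $X^\sigma$. However, $X^+=X^{(1,\dots,1)}$ and $X^-=X^{(1,\dots,1,-1)}$ are not congruent.*

**Proof of Theorem 1.** If $n\le2\nu+1$, every integer $r\le n/2$ satisfies $r\le\nu$. Part (a) therefore follows from Proposition 6, Proposition 5 and Lemma 2. If $n\ge2\nu+2$, then $\max(1,r/2)\le n/4$, and Proposition 7 gives the upper bound in (b) in the same way. Every irrep of order at most $L$ occurs among the polynomials of degree at most $L$ on $\mathrm O(n)$, so $w\le(L+1)^{n^2}$. This gives the stated message dimensions. The lower bound is Proposition 8 with $m=\lfloor\sqrt{N/(2\nu+2)}\rfloor$, the case $m=0$ being trivial. $\square$

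### 3.6 Structural Implications

One may hope to escape the lower bound by letting translations act non-trivially on the features. Consider the variant of (1) in which states and messages carry continuous finite-dimensional representations of $\mathrm{E}(n)$, and in which all maps are $\mathrm{E}(n)$-equivariant and may read the absolute positions of the nodes involved.

**Corollary 9.** *There is a finite-dimensional representation of $\mathrm{E}(n)$ whose copies carry the messages of an $N$-complete $\nu$-body network for every $N$ if and only if $n\le2\nu+1$.*

The representation $Q(R,t)$ of Melnyk et al. (2026) restricts to $\mathrm O(n)$ as one vector and two scalars, for every admissible value of the learned parameters. Hence no pairwise network that passes hypersphere features is universal for $n\ge6$, however its layers are composed. It already fails on $24$ points.

Theorem 1 also gives the trade-off between the two usual ways of enlarging a model. For $n\ge4$, the least body order at which bounded tensor order suffices is exactly $\lfloor n/2\rfloor$. Below that value, raising the body order reduces the required tensor order by at most a constant factor.

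## 4 Demonstration

We work out (3) by hand for $\nu=2$ and $m=2$. This gives two clouds of $24$ points in $\mathbb R^6=\mathbb C^3$.

Take $x=(z_1,z_2,0)$ in the first piece. Its nearest points in the second piece are $y=2(0,z_2,\pm u)$, and in the third piece they are $y'=3(z_1,0,\pm v)$. Here $(z_1/z_2)^2=\sigma_1$, $(z_2/u)^2=\sigma_2$ and $(v/z_1)^2=\sigma_3$, so $(v/u)^2=\sigma_1\sigma_2\sigma_3$. Thus $u$ and $v$ are parallel in $X^+$ and perpendicular in $X^-$.

**Table 1:** Sums over these nearest points, as received by $x$.

| Quantity | Order | $X^+$ | $X^-$ |
|---|---|---|---|
| $\sum y$ | 1 | $(0,4z_2,0)$ | $(0,4z_2,0)$ |
| $\sum y'$ | 1 | $(6z_1,0,0)$ | $(6z_1,0,0)$ |
| $\langle\sum y\otimes y,\ \sum y'\otimes y'\rangle$ | 2 | $144$ | $0$ |

The vector sums lose the third coordinate, and Proposition 8 shows that no other choice of vector messages separates the clouds. Messages of order $2$ do separate them.

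## 5 Conclusion

We have shown that the tensor order needed for complete $\nu$-body message passing in $\mathbb R^n$ is bounded for $n\le2\nu+1$ and grows like $\sqrt N$ otherwise. The upper bounds concern expressivity on the complete graph, and our constant $C_n$ is large. The lower bound concerns networks whose states live on nodes. The least sufficient order in $\mathbb R^4$ and $\mathbb R^5$, and the threshold for networks with states on tuples, remain open.

## A Complete Derivations

The subsections below correspond to those of Section 3.

### A.1 Protocols

**Proof of Lemma 2.** We first turn the protocol for one finite family into a narrow polynomial network.

*Width.* Let $W$ be the direct sum of one copy of each irrep of order at most $L$. Every message space embeds in $W\otimes\mathbb R^c$ for some $c$. A received sum is then a $w\times c$ matrix on which $\mathrm O(n)$ acts from the left, so only finitely many row spaces occur. Choose a linear map $\mathbb R^c\to\mathbb R^{2w}$ that is injective on the sum of any two of these row spaces, and apply it to the rows of every message. The compressed sum determines the original one. Hence messages of dimension $2w^2$ suffice.

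*Polynomial maps.* Let the first layer send $(1,x_i-x_j)$, whose sum determines the number of points and the centred position. Let every $U_\ell$ append the received sum to the state. The messages of the protocol are then equivariant functions of the states, defined on a finite union $\mathcal O$ of orbits. So is the readout $\psi$, which we take to be the index of the class divided by the number of points.

Any such function is the restriction of an equivariant polynomial. Indeed, it is continuous on the compact set $\mathcal O$. Approximating it by polynomials and averaging over $\mathrm O(n)$ shows that it is a uniform limit of equivariant polynomials on $\mathcal O$. The equivariant maps on $\mathcal O$ form a finite-dimensional space, so the subspace of restrictions of polynomials is closed.

*All clouds at once.* We add such networks in parallel, one at a time. For each $N'\le N$, let $B_{N'}\subseteq\mathbb R^{2N'(n+1)}$ be the set of non-congruent pairs of $N'$-point clouds that are not yet separated. In each irreducible component of the Zariski closure of each $B_{N'}$, choose a pair that belongs to $B_{N'}$. Add a network for the finitely many classes so chosen. The difference of its outputs on a pair is a polynomial that vanishes identically on none of the components. Hence the dimension of every non-empty closure drops. After at most $2N(n+1)+1$ steps, all the sets $B_{N'}$ are empty. One further output coordinate counts the points. $\square$

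**Proof of Lemma 3.** (1) An invariant takes finitely many values on the family, so the tuples can send its one-hot encoding. The multiset received by a node is again an invariant and can be sent in the same way.

For the other parts, note that the tensors $(1,u)^{\otimes K}$ are linearly independent for any $K$ or fewer distinct vectors $u$. This holds because polynomials of degree less than $K$ interpolate arbitrary values at those vectors.

(2) The pair $(i,j)$ sends $\sum_{u\in S_{ij}}(1,u)^{\otimes2K}$. Node $i$ receives a positive combination of the tensors belonging to the union. Two candidate unions involve at most $2K$ vectors together, so the sum determines the union.

(3) The tuple sends $\sum_{\omega\in\Omega_i}\tau(\omega)\otimes f(\omega)$. Node $i$ knows the linearly independent tags and reads off their coefficients. For the last assertion, take $\tau(\omega)=(1,\omega)^{\otimes K}$. $\square$

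### A.2 Reduction from $\mathrm O(n)$ to a Torus

**Proof of Lemma 4.** Let $v_i$ be the projection of the $i$-th centred point to $V$. Each node maintains a finite set $B_i\subseteq V$ that it knows, initially $\{v_i\}$. Let $V_i$ be the span of $B_i$, and let $P_i$ be the orthogonal projector onto $V_i$. Put $k=\max_i\dim V_i\ge1$, and call node $i$ *active* if $\dim V_i=k$. Let $\delta$ be the least positive Frobenius distance between projectors of active nodes, with $\delta=\infty$ if they all coincide. All nodes learn the invariants $k$ and $\delta$ by Lemma 3(1). There are three cases.

*Case 1: $k<\dim V$ and $\delta\ge1$.* The distinct active projectors are $1$-separated and have norm at most $\sqrt n$. By volume comparison, there are at most $(1+2\sqrt n)^{n^2}$ of them. All nodes learn this set by Lemma 3(2). The ranges of these projectors are proper non-zero subspaces of $V$, and we are done.

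*Case 2: $k<\dim V$ and $\delta<1$.* For an active node $i$, the distinct active projectors at distance exactly $\delta$ from $P_i$ are $\delta$-separated. Hence there are at most $3^{n^2}$ of them, and node $i$ learns them by Lemma 3(2). For each such projector $P$, it adds the vectors $Pb$, $b\in B_i$, to its set.

At least one active node receives some $P$. Commuting orthogonal projectors are simultaneously diagonalisable, so their squared distance is an integer. Since $0<\delta<1$, the projector $P$ does not commute with $P_i$. Being symmetric, it therefore does not preserve $V_i$, and $\dim V_i$ increases. We start again with a larger $k$. This case occurs fewer than $n$ times, so $|B_i|\le(1+3^{n^2})^n$ throughout.

*Case 3: $k=\dim V$.* For an active node $i$, let $\Omega_i$ be the set of ordered bases of $V$ contained in $B_i$. Its size is bounded in terms of $n$. For $\omega\in\Omega_i$, the coordinate vector of $v_j$ in the basis $\omega$ is an invariant of $(X,i,j,\omega)$. By Lemma 3(3), applied to one-hot encodings, node $i$ learns the multiset of these coordinate vectors for each $\omega$. It therefore knows the set $Z=\{v_j\}_j$ itself.

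Since $Z$ spans $V$, its symmetry group $G\le\mathrm O(V)$ is finite. By Jordan's theorem, $G$ has an abelian subgroup of index at most $J(n)$. This subgroup preserves a subspace of dimension $1$ or $2$, which is proper because $\dim V\ge3$. The $G$-orbit of that subspace is a $G$-invariant set of at most $J(n)$ subspaces.

Fix such a set for one representative of each $\mathrm O(n)$-orbit of the sets $Z$, and transport it along the orbit. By $G$-invariance, this is a well-defined equivariant function of $Z$. All active nodes thus obtain the same set of subspaces. They pass the corresponding projectors to every node by Lemma 3(2). $\square$

**Proof of Proposition 5.** All nodes learn the span of the centred points from $\sum_jx_j\otimes x_j$. We maintain an ordered orthogonal decomposition of this span, initially with one summand. The projections of the points span each summand.

While some summand has dimension at least $3$, apply Lemma 4 to the first such summand and branch over the resulting subspaces, represented by their projectors. In each branch, replace the summand by the subspace and its orthogonal complement in that summand. After at most $n$ steps, only planes and lines remain. Branch once more over their orientations, represented by unit bivectors and unit vectors.

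This takes $O(n^2)$ rounds. There are at most $n+1$ nested branchings, each over a set of size bounded in terms of $n$. So a constant $C_n$ bounds both the order used so far and the total order of the tags. Case distinctions depend on invariants known to all nodes. They are implemented by using separate channels for the different cases and sending zero in those that do not apply.

Fix a branch with $r\le n/2$ planes and $p$ lines. Consider the linear isometries $g$ from $\mathbb C^r\times\mathbb R^p$ onto the span that map the coordinate planes and lines to the summands, respecting their order and orientation. Any two differ by right multiplication by an element of $T$. Put $Y=g^{-1}X$, with the $p$ real coordinates absorbed into the labels. Replacing $g$ by $gt$ replaces $Y$ by $t^{-1}Y$. The clouds $Y$ form an admissible input family, and each node knows its point of $Y$ for every $g$.

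For a weight $\lambda$, fix a non-zero complex tensor $\varepsilon_\lambda$ of order $|\lambda|$ over $\mathbb R^{2r+p}$ with $t\,\varepsilon_\lambda=t^\lambda\varepsilon_\lambda$. A tensor product of complex eigenvectors of the plane rotations will do. To send a message $f$ satisfying (2), send the real and imaginary parts of

$$
f(g^{-1}X)\;g\,\varepsilon_\lambda .
$$

This tensor is independent of the choice of $g$, is $\mathrm O(n)$-equivariant, and has order at most $d$. From the sum, the receiver recovers the sum of the values $f(g^{-1}X)$ for every $g$. By induction, the whole torus protocol is simulated with total order at most $d+C_n$. Finally, the $T$-orbit of $Y$ determines the congruence class of $X$. $\square$

### A.3 Bounded Order

**Proof of the Helly property.** The group and its cosets are products of their primary parts, so we may assume that the group has prime-power order. Suppose $C_1,\dots,C_l$ is a minimal subfamily with empty intersection, so that $l>k+1$. Choose $g_j$ in all its members other than $C_j$. The differences $g_j-g_l$, $j<l$, generate a subgroup of rank at most $k$. By the Burnside basis theorem, at most $k$ of them suffice to generate it. Hence some $g_j-g_l$ is an integer combination of the other differences. Those are differences of elements of $C_j$, and $g_l\in C_j$. Thus $g_j\in C_j$, a contradiction. $\square$

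**Partial views.** Both torus protocols begin in the same way. Let $S_i$ be the support of $y_i$, and let $\mathcal S$ be the set of supports that occur. Every coordinate belongs to some member of $\mathcal S$.

The label and support of $y_j$, together with the ratios $y_{j,a}/y_{i,a}$ for $a\in S_i$, form an invariant of the pair $(i,j)$. After one round of degree $0$, node $i$ therefore knows $\mathcal S$ and $Y_{S_i}$. We regard $S$ as part of the datum $Y_S$. The points with support exactly $S$ can be read off from $Y_S$. So for two clouds with the same $\mathcal S$,

$$
tY_S=Y'_S\ \text{ for all }S\in\mathcal S\quad\Longrightarrow\quad tY=Y'\ \text{ as labelled multisets.}\tag{4}
$$

**Proof of Proposition 6.** Suppose first that all supports have at most one element. Every node learns the $T$-orbit of each $Y_S$, $S\in\mathcal S$. The coordinates can be rotated independently, so by (4) these orbits determine the $T$-orbit of $Y$.

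Otherwise, consider any node $i$ with $|S_i|\ge2$. In one $\nu$-body round of degree $0$, it learns the $T$-orbit of

$$
(y_i,\,Y_{R_1},\dots,Y_{R_{\nu-1}})\qquad\text{for all }R_1,\dots,R_{\nu-1}\in\mathcal S. \tag{5}
$$

We claim that these data determine the $T$-orbit of $Y$. Let node $i'$ of a cloud $Y'$ have the same data. Then $Y'$ has the same set of supports, and after rotating $Y'$ we may assume that $y'_{i'}=y_i$. The stabiliser $T'$ of $y_i$ is the product of the $k=r-|S_i|\le\nu-2$ coordinate circles outside $S_i$. For any set $S$ of coordinates, put

$$
C_S=\{t\in T':tY_S=Y'_S\}.
$$

This is either empty or a coset, and membership depends only on the coordinates of $t$ in $S$. By (5), any $\nu-1$ or fewer of the sets $C_S$, $S\in\mathcal S$, have a common point.

Each $C_{\{a\}}$ is non-empty, since it contains $C_S$ whenever $a\in S\in\mathcal S$. It restricts $t_a$ to a coset of a finite cyclic group, because $Y_{\{a\}}$ has a non-zero point. Hence $C=\bigcap_aC_{\{a\}}$ is a non-empty coset of a finite abelian group generated by $k$ elements.

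A common point of $C_{R_1},\dots,C_{R_{\nu-1}}$ lies in $C_{\{a\}}$ for every $a\in R_1\cup\dots\cup R_{\nu-1}$. Replacing its other coordinates by those of an element of $C$ gives a common point in $C$. So any $\nu-1$ or fewer of the cosets $C\cap C_S$, $S\in\mathcal S$, intersect. Since $\nu-1\ge k+1$, the Helly property shows that they all do, and (4) proves the claim.

The $T$-orbit of $Y$ is an invariant, so one more round passes it to all nodes. $\square$

### A.4 Order $\sqrt N$

**Proof of Proposition 7.** The nodes first learn $\mathcal S$ and their partial views, as in A.3. Call a pair $e=\{a,b\}$ of distinct coordinates an *edge* if it is contained in a member of $\mathcal S$.

*Step 1: phases of small weight.* Let $e$ be an edge. The stabiliser of $Y_e$ in $\mathrm U(1)^2$ acts freely on the positions in $Y_e$ with both coordinates non-zero. There are between $1$ and $N$ such positions, so the stabiliser has at most $N$ elements. By Section 2.3, it lies in the kernel of a character $\lambda^e\ne0$, supported on $e$, with $|\lambda^e|\le\sqrt{2N}$.

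For each $T$-orbit of the multisets $Y_e$, fix such a character and a representative $Y_e^*$. If $Y_e=tY_e^*$, put $\varphi_e=t^{\lambda^e}$. This number is well defined and has weight $\lambda^e$, while $\lambda^e$ itself is invariant.

Every node whose support contains $e$ knows $\lambda^e$ and $\varphi_e$. It sends $\varphi_e$ in a channel reserved for the pair $(e,\lambda^e)$, and the sum in that channel is a positive multiple of $\varphi_e$. After one round of degree at most $\sqrt{2N}$, all nodes know all the $\lambda^e$ and the vector $\varphi=(\varphi_e)_e$.

*Step 2: branching over the components.* Let $\Lambda$ be the group generated by the $\lambda^e$. The stabiliser of $\varphi$ in $T$ is the common kernel $H$ of $\Lambda$. For each system of weights $(\lambda^e)_e$, fix a representative $\varphi^*$ of each $T$-orbit of phase vectors. All nodes then know the $H$-coset $\{t:t\varphi^*=\varphi\}$. Let $\Omega$ be the finite set of $H^0$-cosets that it contains.

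Choose a basis of $\mathbb R\Lambda$ among the $\lambda^e$. By rounding coefficients in this basis, each class in $(\mathbb Z^r\cap\mathbb R\Lambda)/\Lambda$ has a representative $\mu$ with

$$
|\mu|\le\frac r2\sqrt{2N}.
$$

Fix one such $\mu$ per class, and give $\omega=tH^0\in\Omega$ the tag $\tau(\omega)=(t^\mu)_\mu$. Up to non-zero column factors, the matrix of these tags is the character table of $H/H^0$. The tags are therefore linearly independent. We can thus branch over $\Omega$ and send invariant messages in each branch, with total degree at most $\frac r2\sqrt{2N}$.

In the branch $\omega=tH^0$, put $Z=t^{-1}Y$. This cloud is defined up to the action of $H^0$. The $H^0$-orbit of $(Z_{S_i},Z_{S_j})$ is an invariant of $(Y,\omega,i,j)$ known to the pair $(i,j)$. After two more rounds, every node knows

$$
\text{the }H^0\text{-orbit of }(Z_R,Z_S)\qquad\text{for all }R,S\in\mathcal S. \tag{6}
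$$

It remains to show that (6) determines the $H^0$-orbit of $Z$.

*Step 3: $H^0$ is a product of circles.* The Lie algebra of $H^0$ consists of the $\theta\in\mathbb R^r$ satisfying

$$
\lambda^e_a\theta_a+\lambda^e_b\theta_b=0\qquad\text{for all edges }e=\{a,b\}.
$$

Call a coordinate $a$ *moving* if $\theta_a$ is not identically zero on this space. If an edge joins a moving coordinate $a$ to a non-moving one, then $\lambda_a^e=0$. If it joins two moving coordinates, then both coefficients are non-zero, since $\lambda^e\neq0$.

The Lie algebra is therefore defined by setting the non-moving coordinates to zero and prescribing a non-zero ratio along each edge between moving coordinates. It is a direct sum of lines, one for each connected component of the graph on the moving coordinates. Hence $H^0=H_1\times\dots\times H_l$, where the $H_c$ are circles acting on disjoint sets of coordinates. Any two elements of a support form an edge, so each support meets at most one of these sets.

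*Step 4: gluing.* Let $Z'$ have the same $\mathcal S$, the same $H^0$ and the same data (6). If $S\in\mathcal S$ contains no moving coordinate, then $Z_S=Z'_S$.

For each $c$, consider the sets $\{t\in H_c:tZ_S=Z'_S\}$, where $S\in\mathcal S$ meets the coordinates of $H_c$. The other circles act trivially on these $Z_S$, so by (6) the sets are non-empty and intersect pairwise. They are cosets of finite subgroups, because $H_c$ moves a point of $Z_S$. Since each meets the first, they all lie in one coset of the group generated by these subgroups. That group is a finite subgroup of a circle, hence cyclic. The Helly property with $k=1$ gives a common element $t_c$.

By (4), $t_1\cdots t_l$ maps $Z$ to $Z'$. Every node thus knows the $H^0$-orbit of $Z$, and hence the $T$-orbit of $Y$. $\square$

### A.5 Completing to a Sharp Threshold

**Proof of Proposition 8.** *Non-congruence.* Each $X^\sigma$ is symmetric under $x\mapsto-x$, so any congruence between two of these clouds fixes the origin. It then preserves the pieces, whose points have norms $\sqrt2\,a$.

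Call $y_1,\dots,y_q$ a *closed chain* if $y_a$ lies in the $a$-th piece and cyclically consecutive points make an angle of $60^\circ$. Since $q\ge3$, consecutive pieces share exactly one complex coordinate. The angle condition says that the two points have the same phase in that coordinate. A closed chain therefore gives phases $z_1,\dots,z_q$ with $(z_a/z_{a+1})^m=\sigma_a$ for all $a$, which forces $\prod_a\sigma_a=1$. So $X^-$ has no closed chain, whereas $y_a=a(e_a+e_{a+1})$ is one in $X^+$.

*Indistinguishability.* Let $\Gamma\le\mathrm U(1)^q$ consist of the tuples of $2m$-th roots of unity, acting trivially on the orthogonal complement of $\mathbb C^q$. For $\gamma\in\Gamma$ we have $\gamma X^\sigma=X^{\gamma\sigma}$, where

$$
(\gamma\sigma)_a=(\gamma_a/\gamma_{a+1})^m\sigma_a .
$$

We show by induction on $\ell$ that the state of a point $x\in X^\sigma$ is a function $h^\ell(x)$ that does not depend on $\sigma$. Equivariance of the network then gives $h^\ell(\gamma x)=\gamma h^\ell(x)$. The case $\ell=0$ is clear.

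Let $x$ belong to the $a$-th piece of both $X^\sigma$ and $X^{\sigma'}$, so that $\sigma_a=\sigma'_a$. Fix indices $b_2,\dots,b_\nu$. Let $s(\sigma)$ be the part of the sum (1) at $x$ in which each $j_k$ runs over the $b_k$-th piece of $X^\sigma$. By induction, it depends only on $\sigma_{b_2},\dots,\sigma_{b_\nu}$. It suffices to prove that $s(\sigma)=s(\sigma')$.

Let $T_x$ be the torus that rotates the complex coordinates other than $a$ and $a+1$. It fixes $x$, so equivariance of $M_\ell$ and $h^\ell$ gives

$$
s(\gamma\sigma)=\gamma\,s(\sigma)\qquad\text{for all }\gamma\in\Gamma\cap T_x. \tag{7}
$$

Rotating one of these coordinates by $2\pi/m$ leaves $\sigma$ unchanged, and hence fixes $s(\sigma)$. On a representation of order less than $m$, the circle rotating that coordinate has only frequencies strictly between $-m$ and $m$. A vector fixed by the rotation through $2\pi/m$ is therefore fixed by the whole circle. Consequently, $s(\sigma)$ is fixed by all of $T_x$.

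View the $b$-th piece as the edge $\{b,b+1\}$ of a cycle of length $q=\nu+1$. The edges $a,b_2,\dots,b_\nu$ miss at least one edge, so they lie in a path. Set $\gamma_a=\gamma_{a+1}=1$, and choose the remaining signs $\gamma_c^m$ one after another, moving away from edge $a$ along this path. This gives $\gamma\in\Gamma\cap T_x$ such that $\gamma\sigma$ and $\sigma'$ agree on the path. By (7),

$$
s(\sigma')=s(\gamma\sigma)=\gamma\,s(\sigma)=s(\sigma),
$$

which completes the induction.

Finally, $\psi(h^D(x))$ is constant on each $\Gamma$-orbit $A_a^{+1}\cup A_a^{-1}$, and every $X^\sigma$ contains exactly $2m^2$ points of each such orbit. Hence $F(X^\sigma)$ does not depend on $\sigma$. $\square$

### A.6 Structural Implications

**Proof of Corollary 9.** If $n\le2\nu+1$, use Theorem 1(a) with the representation $\bigoplus_{k\le C_n}(\mathbb R^n)^{\otimes k}$, on which translations act trivially.

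Conversely, take a network with features in representations of $\mathrm{E}(n)$. Write $\rho(v)$ for the action of translation by $v$ on any feature space, and put $\tilde h_i=\rho(-x_i)h_i$ and $\tilde s_i=\rho(-x_i)s_i$. Equivariance gives

$$
\rho(-x_i)\,M(h_i,h_j,\dots;\,x_i,x_j,\dots)=M\big(\tilde h_i,\ \rho(x_j-x_i)\tilde h_j,\dots;\ 0,\ x_j-x_i,\dots\big).
$$

The right-hand side is an $\mathrm O(n)$-equivariant function of the arguments allowed in (1). The same substitution applies to the updates and the readout. The network therefore has the same output as a network of the form (1) whose messages lie in the restrictions to $\mathrm O(n)$ of the original message spaces.

If those spaces are sums of copies of one fixed representation, the order is bounded independently of $N$. For $n\ge2\nu+2$, Theorem 1(b) then excludes $N$-completeness for all large $N$. $\square$
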